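# A Short Proof of Classification Calibration for Dual Focal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss that changes the confidence of a classifier should not change which class it prefers. Tao, Dong and Xu (2023) state this guarantee for their dual focal loss: for every focusing parameter $\gamma>0$, it is classification-calibrated and strictly order-preserving. Their proof needs two branches, two ranges of $\gamma$, and three derivatives of an auxiliary function. In this work, we give a proof that differentiates the loss once and uses the monotonicity of chord slopes of a convex function. It treats all $\gamma$ together, includes posteriors with zero entries, and also simplifies the known arguments for ordinary focal loss. Like the original proof, it holds the dual score constant when the risk is optimized. We show that this convention cannot be dropped. If the dual score moves with the prediction and the label, both conclusions are false, although a weak form of order preservation remains true.

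## 1 Introduction

Neural networks often report more confidence than their accuracy supports (Guo et al., 2017). Training with Focal Loss (FL) (Lin et al., 2017) reduces this effect (Mukhoti et al., 2020), but it can make predictions under-confident. Dual Focal Loss (DFL) (Tao et al., 2023) seeks a balance by adding a second score to the focal weight. Its main guarantee is Theorem 1 of that paper: the risk minimizer orders the classes as the true posterior does, and therefore makes Bayes-optimal decisions.

The difficulty in this theorem is to show that the derivative of the loss is monotone. Earlier convexity and monotonicity proofs differentiate a second time. For $\gamma<1$ this produces terms of opposite signs, which then have to be compared. We observe that the second differentiation is unnecessary. Suitably grouped, the negative of the first derivative is built by sums and products from three positive monotone terms, one of which is the magnitude of a chord slope.

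The statement also needs some care, because the dual score is itself a function of the prediction. The stationarity equation in the original proof treats it as a constant $C$ shared by all classes. We prove the theorem in this sense for every $C\ge0$. We then examine the exact expectation of the training loss, for which the statement turns out to be false.

Our contributions are as follows. **(1)** We give a short, self-contained proof of the theorem of Tao et al., with the converse order implication and with zero posteriors included. **(2)** We prove without calculus that minimizers of the exact expected loss never reverse the posterior order. **(3)** We give counterexamples to both original conclusions for the exact expected loss.

## 2 Related Work

The relevant literature falls into three groups. The first is the general theory of surrogate losses. Classification calibration was developed by Bartlett et al. (2006) and Tewari and Bartlett (2007), and Zhang (2004) derived multiclass consistency from order preservation. We borrow two standard devices from Zhang's analysis: exchanging two scores, and comparing the first-order conditions of two classes.

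The second group concerns FL, which is the case $C=0$. Charoenphakdee et al. (2021) proved classification calibration by expressing the posterior through an increasing function of the risk minimizer. Komisarenko and Kull (2024) proved convexity of FL from the sign of its second derivative. Shah et al. (2026) used strict convexity to construct the minimizer and deduce its support and order. Thus the reduction to a monotone derivative is known. For $C=0$, the expression in our Eq. (4) also appears in the calibration map of Komisarenko and Kull. Our contribution to the proof is to read monotonicity directly from that expression, for all $C\ge0$.

The third group concerns DFL. Tao et al. (2023) extend the approach of Charoenphakdee et al., and we know of no other proof of their theorem. Zhou et al. (2025) point out that the implemented loss changes abruptly when a competing score overtakes the ground-truth score. This discontinuity is the source of our counterexamples.

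## 3 Methodology

### 3.1 Problem Formulation

Let $\Delta$ be the probability simplex on $K\ge2$ classes. We fix an input, and write $\eta\in\Delta$ for its class posterior and $q\in\Delta$ for the predicted scores. Let $\mathcal R(q)$ be a conditional risk, whose dependence on $\eta$ is suppressed. We use the convention $0\cdot\infty=0$.

**Order Preservation.** As in Tao et al., $\mathcal R$ is *strictly order-preserving* if, for every $\eta$, every minimizer $q^*$ satisfies

$$q_a^*<q_b^*\ \Longrightarrow\ \eta_a<\eta_b. \tag{1}$$

**Classification Calibration.** The risk is *classification-calibrated* if, for every $\eta$ and every class $k$ with $\eta_k<\max_i\eta_i$,

$$\inf\{\mathcal R(q):q\in\Delta,\ q_k=\max_i q_i\}>\inf_{q\in\Delta}\mathcal R(q). \tag{2}$$

In particular, every top-scored class of a minimizer is then Bayes-optimal.

### 3.2 Chord Slopes for Dual Focal Loss

For $\gamma>0$ and $C\ge0$, define

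$$g_C(v)=(1+C-v)^\gamma\log\frac1v\quad(0<v\le1),\qquad g_C(0)=\infty. \tag{3}$$

When the true label is $i$, FL equals $g_0(q_i)$. DFL equals $g_C(q_i)$, where the *dual score* $C$ is the largest score strictly below $q_i$.

The product rule gives a term containing $(1+C-v)^{\gamma-1}$. This power increases in $v$ when $\gamma<1$, which is the cause of the case analysis in the original proof. We instead factor out the full power $\gamma$:

$$s_C(v):=-g_C'(v)=(1+C-v)^\gamma\left(\frac1v+\gamma\,\frac{\log(1/v)}{1+C-v}\right),\qquad 0<v<1. \tag{4}$$

The last fraction does not involve $\gamma$. It measures the steepness of the chord of $\max\{-\log t,0\}$ between $t=v$ and $t=1+C$. The proof rests on this observation.

## 4 Theoretical Evidence

In this section, we first identify the risk analyzed in the original proof. We then state the main theorem for that risk, and finally turn to the exact expected loss.

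### 4.1 Instance-wise Conditional Risk

Tao et al. write the conditional risk with a single dual score $q_j$ in all $K$ terms, and denote its value by $C$:

$$\mathcal R_C(q)=\sum_{i=1}^K\eta_i\,g_C(q_i). \tag{5}$$

Their proof, in their Appendix A, deduces Eq. (1) from

$$\eta_i=\frac{h(q_i^*)}{\sum_k h(q_k^*)},\qquad h(v)=\frac{v}{(1+C-v)^\gamma-\gamma(1+C-v)^{\gamma-1}v\log v}, \tag{6}$$

with $C=q_j^*$. They list a separate branch $v/(1-\gamma v\log v)$ for $i=j$, but this is the same formula evaluated at $v=C$.

Since $h=1/s_C$, Eq. (6) says that $\eta_i s_C(q_i^*)$ does not depend on $i$. This is exactly the stationarity condition for Eq. (5) with $C$ held constant. A result for all $C\ge0$ therefore covers their setting, whichever class supplies the dual score.

### 4.2 Order Preservation and Classification Calibration

**Theorem 1.** *Let $\gamma>0$, $C\ge0$ and $\eta\in\Delta$. The risk $\mathcal R_C$ attains its minimum on $\Delta$. Every minimizer $q^*$ has the same support as $\eta$ and satisfies*

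$$q_a^*<q_b^*\iff\eta_a<\eta_b\qquad\text{for all }a,b. \tag{7}$$

*The same equivalence holds for every solution $q^*\in(0,1)^K$ of Eq. (6). The risk $\mathcal R_C$ is strictly order-preserving and classification-calibrated.*

The complete proof is in Appendix A. Theorem 1 contains the theorem of Tao et al. and, at $C=0$, the corresponding result for FL. The equivalence also shows that $q^*$ and $\eta$ have the same set of maximizing classes, which is the fact Tao et al. use to study over-confidence and under-confidence.

### 4.3 Moving Dual Scores and Ties

In the exact expectation of the training loss, each label has its own dual score, and that score changes with $q$. Define

$$d_i(q)=\max\big(\{q_k:q_k<q_i\}\cup\{0\}\big),\qquad \ell_i(q)=g_{d_i(q)}(q_i),\qquad \mathcal R_{\rm ex}(q)=\sum_{i=1}^K\eta_i\ell_i(q). \tag{8}$$

The original definition leaves the dual of a smallest score unspecified, and Eq. (8) sets it to zero.

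**Theorem 2.** *For every $\gamma>0$ and $\eta\in\Delta$, the risk $\mathcal R_{\rm ex}$ attains its minimum on $\Delta$. Moreover:*

*(a) Every minimizer satisfies $q_a^*<q_b^*\Rightarrow\eta_a\le\eta_b$. In particular, a unique top-scored class is Bayes-optimal.*

*(b) Fix $\gamma>0$ and $K\ge2$, and let $\eta=(\frac12+\varepsilon,\frac12-\varepsilon,0,\dots,0)$. For all sufficiently small $|\varepsilon|$, the unique minimizer is $(\frac12,\frac12,0,\dots,0)$. Hence $\mathcal R_{\rm ex}$ is not classification-calibrated.*

*(c) For some $\gamma$, $K$ and $\eta$, every minimizer gives different scores to two classes with equal posteriors. Hence Eq. (1) fails for $\mathcal R_{\rm ex}$.*

The proof is in Appendix B and is not needed for Theorem 1. Parts (b) and (c) show that the original statement cannot be proved for $\mathcal R_{\rm ex}$. In (b), the same prediction is optimal for both signs of $\varepsilon$, so no rule for breaking ties repairs the failure. These are statements about population minimizers and do not contradict the empirical results reported for DFL.

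## 5 Discussion

### 5.1 Comparison with Earlier Proofs

Table 1 lists the analytic work in each argument. Ours needs no second derivative, auxiliary inequality, inverse function or case distinction on $\gamma$, and it does not cite a consistency theorem.

| Work | Dual score | Main steps |
|---|---|---|
| Charoenphakdee et al. (2021) | $C=0$ | Lagrangian formula for $\eta$, then a separate proof that $h$ increases |
| Tao et al. (2023) | $0\le C<1$ | Sign of $h'$ in two branches, two ranges of $\gamma$, three derivatives of an auxiliary function |
| Komisarenko and Kull (2024), convexity | $C=0$ | Sign of $g_0''$ through a quadratic expression and an auxiliary logarithmic inequality |
| Shah et al. (2026) | $C=0$ | Sign of $g_0''$, inversion of $g_0'$, existence of a normalizing constant |
| This work | $C\ge0$ | One derivative and one chord slope |

**Table 1. Arguments for monotonicity and order preservation.**

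### 5.2 Variants of the Dual Term

The main text of Tao et al. suggests two further readings of the dual term. Both violate Eq. (1) for every $\gamma>0$, already with $K=2$, $j=2$ and $q=(p,1-p)$.

**A shared dual score that varies.** Substituting $C=q_2$ in Eq. (5) before minimizing gives $\eta_1 2^\gamma g_0(p)-\eta_2\log(1-p)$. This is convex by Appendix A, and its derivative at $p=\frac12$ is $2\eta_2-2\eta_1(1+\gamma\log2)$. If $\eta_1<\eta_2<\eta_1(1+\gamma\log2)$, the minimizer therefore has $q_1>q_2$.

**A dual score that varies only in its own term.** Their Lemma 1, unlike their proof of Theorem 1, corresponds to replacing $h(q_j)$ by $q_j$ in Eq. (6). As $p\downarrow\frac12$, the weight of class 2 then tends to $\frac12$, while that of class 1 tends to $1/(2+\gamma\log2)$. For $p$ slightly above $\frac12$, we again have $q_1>q_2$ and $\eta_1<\eta_2$.

## 6 Conclusion

The calibration theorem for dual focal loss follows from one factorization and the monotonicity of a chord slope. The argument covers every positive focusing parameter, every posterior and every constant dual score. When the dual score moves with the prediction and the label, minimizers still never reverse the posterior order, but they can both create and break ties.

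## A Proof of Theorem 1

**Monotonicity.** The chord of the convex function $\max\{-\log t,0\}$ from $t=v$ to the fixed point $t=1+C$ has slope $-\log(1/v)/(1+C-v)$. By convexity, this slope is non-decreasing in $v$. So the last fraction in Eq. (4) is positive and non-increasing on $(0,1)$. The terms $(1+C-v)^\gamma$ and $1/v$ are positive and strictly decreasing, and hence so is $s_C$. In particular, $g_C$ is strictly decreasing and convex.

**Order.** The map $\mathcal R_C:\Delta\to[0,\infty]$ is continuous and is finite at the uniform vector, so it has a minimizer $q^*$ of finite risk. If $\eta_i>0$, finiteness forces $q_i^*>0$. If $\eta_i=0$, then $q_i^*=0$, since otherwise moving this mass to a class of positive posterior would lower the risk. Thus the supports agree, which gives Eq. (7) whenever $a$ or $b$ lies outside the support.

For distinct $a,b$ in the support, both scores lie in $(0,1)$, and mass can move between them in either direction. Hence

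$$\eta_a\,s_C(q_a^*)=\eta_b\,s_C(q_b^*).$$

This identity also holds for every solution of Eq. (6). Since $s_C$ is positive and strictly decreasing, it gives Eq. (7).

**Calibration.** If $\eta_k<\max_i\eta_i$, then by Eq. (7) the compact set $\{q\in\Delta:q_k=\max_iq_i\}$ contains no minimizer. The minimum of $\mathcal R_C$ on this set is therefore strictly larger than its minimum on $\Delta$, which is Eq. (2). ∎

## B Proof of Theorem 2

The function $g_C(v)$ is non-decreasing in $C$ and jointly continuous with values in $[0,\infty]$. The function $d_i(q)=\max_k q_k\mathbf 1[q_k<q_i]$ is lower semicontinuous. Hence $\mathcal R_{\rm ex}$ is lower semicontinuous. It is finite at the uniform vector, so it attains a finite minimum on $\Delta$.

**Part (a).** Let $q$ be a minimizer with $q_a<q_b$. We first show that $\ell_a(q)>\ell_b(q)$. Suppose not. Then $\ell_a(q)$ is finite, so $q_a>0$. Form $q'$ by lowering $q_b$ to $q_a$, and apply Eq. (8) to this unnormalized vector. Every entry of $q'$ is an entry of $q$, so $d_i(q')\le d_i(q)$ for $i\ne b$. Therefore

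$$\ell_i(q')\le\ell_i(q)\quad(i\ne b),\qquad \ell_b(q')=\ell_a(q')\le\ell_a(q)\le\ell_b(q).$$

The entries of $q'$ have sum $\sigma\in(0,1)$. Dividing by $\sigma$ strictly increases each positive score $q_i'$ and its gap $q_i'-d_i(q')$, so it strictly decreases every finite loss. Thus $q'/\sigma\in\Delta$ has smaller risk than $q$, a contradiction.

Now suppose that $\eta_a>\eta_b$. Then both $\ell_a(q)$ and $\ell_b(q)$ are finite. Exchanging $q_a$ and $q_b$ exchanges these two losses and leaves the others unchanged. This lowers the risk by $(\eta_a-\eta_b)(\ell_a(q)-\ell_b(q))>0$, again a contradiction.

**Part (b).** Let $m=(\frac12,\frac12,0,\dots,0)$. For every $\varepsilon$, its risk is $G=g_0(\frac12)=2^{-\gamma}\log2$. If the claim fails, there are $\varepsilon_n\to0$ and predictions $q^n\ne m$ whose risk at $\varepsilon_n$ is at most $G$. Passing to a subsequence, assume that $q^n\to q$.

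Since $\ell_i(q^n)\ge g_0(q_i^n)$, we obtain $\frac12g_0(q_1)+\frac12g_0(q_2)\le G$. By Theorem 1, $m$ is the only minimizer of $\mathcal R_0$ at $\varepsilon=0$. Hence $q=m$.

If $q_1^n=q_2^n$, their common value is below $\frac12$ because $q^n\neq m$, and the risk exceeds $G$. So the two scores differ for every $n$. The dual of the larger score is at least the smaller score, so its loss has lower limit at least $g_{1/2}(\frac12)=\log2$. The other loss has lower limit at least $G$. The risks thus have lower limit at least $\frac12(\log2+G)>G$, a contradiction.

For $K\ge3$, this argument works for any nonnegative choice of the dual of a smallest score.

**Part (c).** For large $N$, put

$$K=N+2,\qquad c=\tfrac12\log2,\qquad \gamma=cN^2,\qquad T=g_0(1/N),\qquad w=\frac{T}{2\log\gamma}.$$

Give weight $1/N$ to each of $N$ *heavy* classes and weight $w$ to each of two *light* classes. Since $T\le e^{-cN}\log N$, we have $w<1/N$ for large $N$. Let $\eta$ be proportional to these weights. Normalization does not affect minimizers, so we compute risks with the weights themselves. From Eq. (3), as $N\to\infty$,

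$$\gamma(1/N-x_N)\to t\in\mathbb R\quad\Longrightarrow\quad g_0(x_N)/T\to e^t. \tag{9}$$

First give one light class the score $z=1/(\gamma\log\gamma)$, and give every other class the score $u=(1-z)/(N+1)>z$. The first class has loss at most $\log(1/z)=(1+o(1))\log\gamma$. Each other class has loss at most $g_0(u-z)$. This equals $(\sqrt2+o(1))T$ by Eq. (9), because $\gamma(1/N-u+z)\to c$. Hence, for large $N$,

$$\min\mathcal R_{\rm ex}\le\big(\sqrt2+\tfrac12+o(1)\big)T<1.95\,T. \tag{10}$$

Suppose that, for infinitely many $N$, some minimizer gives both light classes the same score $v>0$. By part (a), all heavy scores are at least $v$, so $v<1/N$. The heavy scores have mean $x=(1-2v)/N$. One of the following two cases occurs infinitely often.

*All heavy scores exceed $v$.* Their dual scores are then at least $v$. Since $g_v$ is convex and decreasing, Jensen's and Bernoulli's inequalities bound the heavy contribution from below by

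$$g_v(x)\ge g_v(1/N)\ge(1+v)^\gamma T\ge(1+\gamma v)T.$$

Eq. (10) now forces $\gamma v<1$. The light classes therefore contribute

$$2w\,g_0(v)\ge2w(1-\gamma v)\log\gamma=(1-\gamma v)T.$$

The total is at least $2T$, contradicting Eq. (10).

*Some heavy score equals $v$.* This class contributes $g_0(v)/N$, so Eq. (10) gives

$$(1+1/N-v)^\gamma\le g_0(v)/T\le2N.$$

Thus $0<1/N-v\le(2N)^{1/\gamma}-1=O(N^{-2}\log N)$, and $Nv\to1$. It follows that $\gamma(1/N-x)=2cNv\to2c$. By Jensen's inequality and Eq. (9), the heavy classes contribute at least $g_0(x)=(2+o(1))T$, again contradicting Eq. (10).

Hence, for all sufficiently large $N$, every minimizer gives different scores to the two light classes, although their posteriors are equal. ∎
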